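# How rich is rich enough: A sharp dimension threshold for pseudo-max learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The pseudo-max method learns a structured predictor without inference. Its known consistency guarantee gives every label an input dimension of its own. We determine how many dimensions are really needed. Suppose that each label has $k$ states, each potential involves at most $r$ labels, and the data are noiseless. Suppose also that the inputs are known linear functions, in general position, of a $d$-dimensional vector with full support. If $d\ge\max\{r+1,\,r(k-1)\}$, then pseudo-max is consistent for any number of labels. For well-conditioned, heavy-tailed inputs, polynomially many examples recover the parameters. For every smaller $d$, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm can always find a model in the same class with a prescribed inverse-polynomial prediction error, even from unlimited data. For Ising models the threshold is three.

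&nbsp;

A structured predictor labels an input by maximizing a score over exponentially many assignments, and most training algorithms solve this maximization repeatedly. Sontag, Meshi, Jaakkola and Globerson [13] proposed an alternative modeled on pseudo-likelihood [1]. Their *pseudo-max* method compares each training labeling only with the labelings that differ from it in one variable. They proved it consistent for Ising models on $n$ labels when the input density is positive on all of $\mathbb R^n$. They also proved that deciding whether an arbitrary finite data set is separable is NP-hard, and they asked how the input distribution affects the rate of convergence.

There is a great deal of room between these two results. Full support means that the input to each label can be varied while all other inputs are held fixed. When many labels are predicted from a few shared features, the inputs lie in a low-dimensional subspace, and the consistency theorem does not apply. Neither does the hardness theorem, which says nothing about data that are plentiful and known to be separable.

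This paper locates the boundary. For binary pairwise models, a generic subspace of dimension three can replace $\mathbb R^n$. With $k$ states and potentials of order $r$, the dimension needed is
$$d^*=\max\{r+1,\;r(k-1)\}.$$
From this dimension on, pseudo-max has parameter error $O(1/M)$ after $M$ examples, provided that the input density is bounded below on a large enough ball.

Our main result is that no efficient method can lower $d^*$, unless $\mathrm{NP}=\mathrm{RP}$. In every dimension $d<d^*$ we construct models with generic inputs for which finding parameters that predict to inverse-polynomial accuracy is NP-hard. This holds even if the learner is handed a fast program that labels every input correctly. Measured by input dimension, pseudo-max is therefore optimal among all polynomial-time learners that output a model in the given class.

The closest earlier work is [13]. Samdani and Roth [11] enlarge the set of competitors and give conditions on the constraints and potentials under which the result equals exact learning. Distribution-free sample bounds are known for estimators that use all the exact constraints [4, 6]. Like the hardness result of [13], the coNP-completeness of inverse integer programming [3] concerns a decision problem on finite data. Blanc et al. [2] derive tradeoffs between samples and time from NP-hardness. Their problems become easy with enough examples, whereas ours do not.

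## 1 Pseudo-max with low-dimensional inputs

We fix $r\ge2$, $k\ge2$ and $d\ge1$. The letter $C$ denotes constants that depend only on these three numbers, and the degrees of all polynomial bounds may depend on them too. A labeling is a vector $y\in\{0,\dots,k-1\}^n$, where $n>r$. The score is
$$f(y;z,\theta)=Q_\theta(y)+\sum_i w_{i,y_i}\cdot z,\qquad Q_\theta(y)=\sum_{1\le|S|\le r}\ \sum_{c\in\{1,\dots,k-1\}^S}\theta_{S,c}\,\mathbf 1[y_S=c].\tag{1}$$
Here $z\in\mathbb R^d$ is the input. The vectors $W=(w_{i,\alpha})$ are known, and $w_{i,0}=0$. Every sum of potentials on at most $r$ variables equals a unique $Q_\theta$ plus a constant. For $r=2$, Eq. 1 is the canonical form of [13], with the input fields restricted to $x_i(\alpha)=w_{i,\alpha}\cdot z$.

The prediction $y(z;\theta)$ maximizes $f$, with ties broken lexicographically. The *width* of $\theta$ is the largest change in $Q_\theta$ caused by changing one label.

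The examples are $(z^m,y^m)$, where the $z^m$ are independent draws from a density $p$ and $y^m=y(z^m;\theta^*)$. Pseudo-max returns any point of
$$\Theta_{ps}=\{\theta:\ f(y^m;z^m,\theta)\ge f(y;z^m,\theta)\text{ whenever $y$ and $y^m$ differ in one label}\}.\tag{2}$$
This set contains $\theta^*$, and a point in it can be found by linear programming.[^1] We measure the quality of $\theta$ by its *regret* $\mathbb E\,\rho(z)$, as is common in inverse optimization [6]. Here
$$\rho(z)=\max_y f(y;z,\theta^*)-f\big(y(z;\theta);z,\theta^*\big).$$
Since the features in Eq. 1 are zero or one, $\rho(z)\le\|\theta-\theta^*\|_1$. In particular, $\theta$ predicts correctly wherever the true labeling wins by more than $\|\theta-\theta^*\|_1$.

It remains to define general position. A *contrast* of variable $i$ is a vector $w_{i,\alpha}-w_{i,\beta}$ with $\alpha\ne\beta$. A list of contrasts is *free* if, for each variable, the listed pairs $\{\alpha,\beta\}$ are distinct and form a forest on its states. As $W$ varies, a free list can take arbitrary values.

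We call $W$ *$\kappa$-generic* if all contrasts have norm at most one and every free list of at most $d$ contrasts has least singular value at least $\kappa$. Almost every $W$ is, after rescaling, $\kappa$-generic for some $\kappa>0$.

**Theorem 1.1.** *Let $z$ have the Cauchy density $p(z)\propto(1+\|z\|^2)^{-(d+1)/2}$. Let $W$ be $\kappa$-generic and let $\theta^*$ have width at most $\lambda$, where $\lambda\ge1$. Consider the task of returning, with probability $2/3$, a model of the form (1) with regret at most $\epsilon\le1$, in time polynomial in $n,\lambda,1/\kappa,1/\epsilon$ and the encoding length of $W$.*

1. *If $d\ge d^*$, pseudo-max solves this task.*
2. *If $d<d^*$, no randomized algorithm solves it for all such $W$ and $\theta^*$, unless $\mathrm{NP}=\mathrm{RP}$.*

The two parts follow from Theorems 2.2 and 3.1, which allow general densities. For the first part, note that the Cauchy density is at least inverse-polynomial on balls of polynomial radius.

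## 2 Consistency above the threshold

We first show what goes wrong for Ising models in the plane. Sec. 2.1 then proves the rate of convergence for $d\ge d^*$, and Sec. 2.2 weakens general position for sparse graphs. For binary labels we write $w_i$ for $w_{i,1}$.

One might expect a pairwise model to be learnable as soon as the inputs to every *pair* of labels have full support. This is false for pseudo-max. It remains false if we add competitors that differ in many variables, an extension suggested in [13].

**Proposition 2.1.** *Let $r=k=d=2$ and $n=3m$. Let $w_i=(\cos\frac{\pi i}n,\sin\frac{\pi i}n)$, let $\theta^*=0$, and let $z$ be standard Gaussian. For every $\epsilon>0$ there is a $\theta$ that almost surely satisfies all constraints against competitors at Hamming distance less than $n/3$, yet gets at least $n/3$ labels wrong with probability at least $1-\epsilon$.*

*Proof.* Almost surely the true labels are $y_i=\mathbf 1[w_i\cdot z>0]$, and they form a monotone string. For $i<j<l$, the quadratic $(y_j-y_i)(y_j-y_l)$ equals one if the triple *alternates*, meaning that it reads $010$ or $101$. Otherwise it equals zero. Call a triple *spread* if it has one index in each third of $\{1,\dots,n\}$. Let $Q$ be the sum of these quadratics, with weight $1$ on spread triples and weight $-n^3$ on the others.

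The function $Q$ vanishes on monotone strings. If $Q(y)>0$, then some spread triple $(i,j,l)$ alternates and no unspread triple does. Say that $(i,j,l)$ reads $010$. A one in the first or last third, or a zero in the middle third, would form an unspread alternating triple with two of $i,j,l$. So $Q$ is positive only at $0^m1^m0^m$ and its complement, where it equals $m^3$. Each of these strings has $m$ disjoint alternating triples, so it is at distance at least $m$ from every monotone string.

It follows that $tQ$ satisfies the stated constraints for all $t>0$. It predicts one of the two exceptional strings whenever $n\|z\|<tm^3$. Now take $t$ large. $\square$

In the plane, the lines $w_i\cdot z=0$ meet only at the origin, where all the labels are undecided at once. In three dimensions, any two of the planes $w_i\cdot z=0$ meet in a line that the others do not contain. Far out on that line, two labels are undecided and the rest are fixed by their inputs. The next proof makes this precise.

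### 2.1 Rate of convergence

**Theorem 2.2.** *Let $d\ge d^*$, let $W$ be $\kappa$-generic, and let $\theta^*$ have width at most $\lambda$. Suppose that $p(z)\ge p_0>0$ whenever $\|z\|\le Cn\lambda/\kappa^3$. If $0<\epsilon\le\lambda$, $0<\delta<1$ and*
$$M\ \ge\ \frac{C\,n^r\log(n/\delta)}{p_0\,\lambda^{d-1}\,\epsilon},$$
*then with probability at least $1-\delta$ every $\theta\in\Theta_{ps}$ satisfies $\|\theta-\theta^*\|_1\le\epsilon$.*

The device of fixing labels by large inputs comes from [13, Sec. 2.1]. Econometricians know it as identification at infinity [14]; see also [7] for bundle choice and potential games. Those arguments use inputs that act on one variable alone. Here every input acts on all the variables.

*Proof.* Write $\Delta=Q_\theta-Q_{\theta^*}$. Fix a set $S$ of $r$ variables and states $c\in\{1,\dots,k-1\}^S$. Let $U$ be the span of the $r$ vectors $w_{i,c_i}$, $i\in S$.

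*A direction that isolates $S$.* We first find $\nu\in U^\perp$ with $\|\nu\|\le Cn/\kappa^2$ such that
$$w_{i,\alpha}\cdot\nu\le-1\quad(i\in S,\ \alpha\notin\{0,c_i\}),\qquad|\gamma\cdot\nu|\ge1\quad(\gamma\text{ a contrast of some }j\notin S).\tag{3}$$
The vectors $w_{i,\alpha}$ with $i\in S$ and $\alpha\neq0$ form a free list of length $r(k-1)\le d$. So there is $\nu_0\in U^\perp$, of norm at most $\sqrt d/\kappa$, with $w_{i,\alpha}\cdot\nu_0=-1$ for all $i\in S$ and $\alpha\notin\{0,c_i\}$. Draw $\nu_1$ uniformly from the ball of radius $H$ in $U^\perp$, and put $\nu=(H+1)\nu_0+\nu_1$. The first condition in Eq. 3 always holds.

A contrast $\gamma$ of $j\notin S$, together with the $w_{i,c_i}$, forms a free list of length $r+1\le d$. Its projection on $U^\perp$ therefore has norm at least $\kappa$, which gives $\Pr(|\gamma\cdot\nu|<1)\le C/(\kappa H)$. When $H$ is a large constant times $n/\kappa$, a union bound yields the required $\nu$.

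*A cube of observed labelings.* Put $x_i=w_{i,c_i}\cdot z$ for $i\in S$, and consider the inputs
$$z=\frac{5\sqrt r\,\lambda}{\kappa}\,\nu+z'+z'',\qquad z'\in U,\quad z''\in U^\perp,\quad\max_{i\in S}|x_i|<2\lambda,\quad\|z''\|<\lambda.\tag{4}$$
The $x_i$ depend only on $z'$ and can be prescribed freely. We have $\|z'+z''\|\le3\sqrt r\lambda/\kappa$, so these inputs lie in the ball of the theorem.

By Eq. 3, each $j\notin S$ has a state, determined by $\nu$, whose input exceeds that of its other states by more than $\lambda$. For $i\in S$, the input of state $0$ exceeds that of every state outside $\{0,c_i\}$ by more than $\lambda$. Hence all maximizers lie in one cube $K$ of $2^r$ labelings, in which $y_i\in\{0,c_i\}$ on $S$ and the other labels are fixed.

Let $y,y'\in K$ differ only at $i$, and let $0<\eta\le\lambda$. We restrict the inputs in Eq. 4 further. For $j\in S\setminus\{i\}$, require $x_j>\lambda$ if $y_j=c_j$, and $x_j<-\lambda$ if $y_j=0$. Also require
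$$0<f(y;z,\theta^*)-f(y';z,\theta^*)<\eta,$$
which confines $x_i$ to an interval of length $\eta$ inside $(-2\lambda,2\lambda)$. Every such input has true labeling $y$, and its pseudo-max constraint implies $\Delta(y')-\Delta(y)<\eta$.

The map $z'\mapsto(x_i)_{i\in S}$ has determinant at most one in absolute value. This set of inputs thus has volume at least $\lambda^{d-1}\eta/C$. There are at most $Cn^r$ choices of $(S,c,y,i)$. If $M\ge C\log(n/\delta)/(p_0\lambda^{d-1}\eta)$, then with probability at least $1-\delta$ all the corresponding sets contain an example. In that event, for every $\theta\in\Theta_{ps}$, the function $\Delta$ varies by at most $r\eta$ on each cube.

*From cubes to coefficients.* Take any coefficient $\Delta_{T,c}$ and extend $(T,c)$ to $r$ variables. Form the alternating sum of $\Delta$ over a face of the corresponding cube on which exactly the labels in $T$ vary. This sum is at most $C\eta$ in absolute value. It equals $\Delta_{T,c}$ plus some coefficients indexed by strict supersets of $T$. Downward induction on $|T|$ gives $|\Delta_{T,c}|\le Cn^{r-|T|}\eta$. Summing, $\|\theta-\theta^*\|_1\le Cn^r\eta$, and we take $\eta=\epsilon/(Cn^r)$. $\square$

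The sets used in this proof are open, so pseudo-max is consistent under every distribution with full support on $\mathbb R^d$. For $n\ge3$, the consistency theorem of [13] is the case in which $r=k=2$, $d=n$ and $W$ is the identity. For standard Gaussian inputs and $\lambda=\kappa^3/n$, the bound is polynomial. The hard instances of Sec. 3 satisfy this same width bound.

### 2.2 Sparse graphs

For Ising models on a known graph, general position matters only along edges and cycles. In particular, two dimensions are enough on a tree.

**Proposition 2.3.** *Let $r=k=2$, and let $\theta$ and $\theta^*$ be supported on a graph $G$. Suppose that all $w_i$ are nonzero, that adjacent vectors are linearly independent, and that no cycle has all its vectors in a two-dimensional subspace. If $z$ has full support and $\theta$ satisfies the pseudo-max constraints almost surely, then $\theta=\theta^*$.*

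*Proof.* Write $Q_\theta-Q_{\theta^*}=\sum_i\Delta_iy_i+\sum_{ij}\Delta_{ij}y_iy_j$. Let $\nu$ be orthogonal to $w_i$ but not to the vector of any neighbor of $i$. Far out in direction $\nu$ the neighbors are fixed, and examples approach the decision boundary of $y_i$ from both sides. Therefore
$$\Delta_i+\sum_{j\sim i}\Delta_{ij}\,\mathbf 1[w_j\cdot\nu>0]=0.\tag{5}$$
Fix a plane $\Pi$ containing $w_i$. Take a generic $\nu_0\in\Pi^\perp$ and a short nonzero $\nu_1\in\Pi$ orthogonal to $w_i$. Subtracting Eq. 5 at $\nu_0-\nu_1$ from Eq. 5 at $\nu_0+\nu_1$ gives $\sum_{j\sim i,\,w_j\in\Pi}\pm\Delta_{ij}=0$.

The vertices with vectors in $\Pi$ induce a forest. Removing its leaves one at a time shows that $\Delta_{ij}=0$ on all its edges. Every edge lies in some plane, so all $\Delta_{ij}$ vanish. Eq. 5 then gives $\Delta_i=0$. $\square$

## 3 Hardness below the threshold

Proposition 2.1 leaves open whether a regularizer, a relaxation or a better choice of competitors could succeed in lower dimension. We now rule out all polynomial-time methods. As in [10], the result concerns learners whose output must belong to the model class.

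**Theorem 3.1.** *Let $1\le d<d^*$, and let $p$ be any density that is bounded below by a positive constant on the unit ball. A learner is given a rational $\kappa$-generic $W$, an accuracy $\epsilon$, and a polynomial-time program that evaluates $z\mapsto y(z;\theta^*)$ exactly, for some $\theta^*$ of width at most $\kappa^3/n$. Suppose that it runs in time polynomial in $1/\kappa$, $1/\epsilon$ and the length of its input, and that with probability at least $2/3$ it returns a $\theta$ with regret at most $\epsilon$. Then $\mathrm{NP}=\mathrm{RP}$. The same holds with regret replaced by $\Pr[y(z;\theta)\ne y(z;\theta^*)]$.*

Gaussian and Cauchy inputs can be sampled efficiently and then labeled by the program, so the theorem also covers learning from such examples.[^2]

We reduce from a promise problem of Even, Selman and Yacobi [5]. We are given CNF formulas $\psi_+$ and $\psi_-$, exactly one of which is satisfiable. We must find the sign $\sigma$ for which $\psi_\sigma$ is satisfiable.

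The reduction in [13] uses examples to fix all the parameters and then tests one more labeling. In ours, the labels never reveal the coefficient of one potential $v$, because $v$ vanishes on every correct labeling. Yet the learner must choose this coefficient with the sign of $-\sigma$. Otherwise a labeling that encodes a satisfying assignment overtakes the correct one.

### 3.1 The construction

We write potentials as polynomials in the bits $\mathbf 1[y_i=1]$, and use the same letter for a variable and its bit. A labeling is *binary* if it uses only the states $0$ and $1$. There are three groups of variables. The *core* encodes the formulas. The *dial* steps through test labelings as the first coordinate of $z$ varies. The *fence* makes the labels easy to compute once $z$ leaves a bounded region. The total number $n$ of variables is polynomial in the size of the formulas.

**The core.** The core has variables $g=(a_1,\dots,a_r,b_1,\dots,b_r)$, two flags $h_+$ and $h_-$, and one variable $\ell$ for each occurrence of a literal in $\psi_+$ or $\psi_-$. We write $u$ for the vector of all core bits. Define
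$$v=\prod_{l=1}^r(a_l-b_l)\quad\text{if }k=2,\qquad v=\prod_{l=1}^ra_l-\prod_{l=1}^rb_l\quad\text{if }k\ge3.$$
In both cases $v$ is homogeneous of degree $r$ and takes values in $\{-1,0,1\}$. Fix binary vectors $g^+$ and $g^-$ with $v(g^\pm)=\pm1$.

We use the standard encoding of satisfiability by a consistent choice of one literal per clause [8]. Let
$$P(u)=h_+h_-+\|g-h_+g^+-h_-g^-\|^2+\sum_{\pm}\Big[\sum_{\text{clauses }\mathcal C\text{ of }\psi_\pm}\Big(h_\pm-\sum_{\ell\in\mathcal C}\ell\Big)^2+\sum_{\substack{\ell,\ell'\text{ opposite}\\\text{literals in }\psi_\pm}}\ell\ell'\Big].$$
This quadratic takes nonnegative integer values and vanishes at $u=0$. We call its other zeros *witnesses*. Witnesses exist, and each has $h_\sigma=1$, $h_{-\sigma}=0$ and $v=\sigma$. Put $q_t=h_++h_--5P+tv$ and $t^*=-2\sigma$. Then
$$q_t(0)=0,\qquad q_{t^*}(u)\le-1\ \text{ for all }u\ne0,\qquad q_0(u)=1\ \text{ for every witness }u.\tag{6}$$
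For the middle inequality, a witness has value $1-2$, and any other $u\neq 0$ has value at most $2-5+2$.

**The dial.** Let $u^1,\dots,u^m$ be all binary core labelings that have at most $2r$ ones and satisfy $v=0$. For each $j\le m$, the dial has a block of $r+1$ variables $e_j=(e_{j,0},\dots,e_{j,r})$. The *position* of the dial is
$$\mu(e)=\sum_{j,i}\mu_{j,i}\,e_{j,i},\qquad\mu_{j,i}=2^i(2^{r+1}m+j).$$
A setting $e$ is *legal* if at most one block is nonzero. Put $Z=4^{r+2}m$. Legal settings have distinct integer positions in $[0,Z/2]$. Indeed, dividing the position by $2^{r+1}m$ gives the binary value of the nonzero block as quotient, and $j$ times that value as remainder.

**The fence.** The fence has variables $s_0,\dots,s_d$. Let $\phi_1,\dots,\phi_d$ be the standard basis of $\mathbb R^d$, and let $\phi_0=-\sum_{j\ge1}\phi_j$. Every $\xi\in\mathbb R^d$ satisfies
$$\|\xi\|_\infty\le d\max_{0\le j\le d}\phi_j\cdot\xi.\tag{7}$$

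A *probe* is a binary labeling with $s=0$ and a legal dial, whose core is $u^j$ if block $j$ is nonzero and is $0$ if $e=0$. There are polynomially many probes, and $v$ vanishes on all of them. The all-zero labeling is a probe.

**The input vectors.** We work with integer vectors and rescale at the end. Put $N=4d(nk^2)^d$ and $R=4d^2N$. For $\alpha\neq0$, the vector $w_{i,\alpha}$ is a *target* plus a *perturbation* in $\{0,\dots,N\}^d$. The targets involve multipliers $\Lambda_2$ and $\Lambda_5$ that are chosen below. All targets not listed here are zero.

- State $1$ of $e_{j,i}$ has target $2\Lambda_2\mu_{j,i}\phi_1$. State $1$ of $s_j$ has target $\Lambda_5\phi_j$.
- If $k=2$, then $d\le r$. For each $l\le d$, both $a_l$ and $b_l$ have target $R\phi_l$.
- If $k\ge3$, then $d+1\le r(k-1)$. The $r(k-1)$ contrasts $w_{a_l,\alpha}-w_{a_l,1}$ with $\alpha\ne1$ form a free list. We choose the targets of the $a_l$ so that, before perturbation, these contrasts are $R\phi_0,\dots,R\phi_d$ followed by zeros. We do the same for the $b_l$.

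This is the only place where we use $d<d^*$.

**The score.** Let $X(y)$ be the number of variables in a state greater than one, plus the number of pairs of dial bits that are both on and lie in different blocks. Write $|e_j|$ for the number of ones in block $j$, and $\operatorname{dist}$ for Hamming distance. Define
$$G_t(y)=\Lambda_0q_t(u)-\Lambda_1\sum_j|e_j|\operatorname{dist}(u,u^j)-\Lambda_2\mu(e)^2-\Lambda_3X(y),\qquad\xi=z+\Lambda_4\sum_js_j\phi_j,$$
$$f_t(y;z)=G_t(y)+\sum_{i\in\text{core, dial}}w_{i,y_i}\cdot\xi+\sum_{i\in\text{fence}}w_{i,y_i}\cdot z-\Lambda_5Z\sum_js_j.$$
The potential $v$ has order $r$, all other potentials have order at most two, and $f_t(0;z)=0$. So $f_t(y;z)=f(y;z,\theta^t)$ for some $\theta^t$. The true parameter is $\theta^*=\theta^{t^*}$.

When $s=0$, we can rewrite the score as
$$f_t=E(y,z)+\Lambda_0q_t(u)-\Lambda_1\sum_j|e_j|\operatorname{dist}(u,u^j)+\Lambda_2\big(z_1^2-(\mu(e)-z_1)^2\big)-\Lambda_3X(y).\tag{8}$$
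Here $E$ collects the input terms that come from the perturbations and the core targets.

**The multipliers.** Let $B=\{z:\|z\|_\infty\le d(Z+1)\}$. We choose positive integers $\Lambda_0,\dots,\Lambda_5$ in order. All bounds below are uniform over labelings, perturbations and $|t|\le2$.

1. Let $A$ be an integer bound on $|E|$ for $z\in B$, and put $\Lambda_0=A+1$.
2. For each of $\Lambda_1,\Lambda_2,\Lambda_3$, take a bound on the absolute value of the sum of the terms to its left in Eq. 8, for $z\in B$. The multiplier exceeds twice this bound by at least one.
3. Let $\lambda_0\ge1$ bound the width of $G_t$. Choose $\Lambda_4\ge\max_{z\in B}\|z\|$ so that $\|\xi\|\ge\Lambda_4$ has two consequences. First, $\|\xi\|_\infty>\lambda_0$. Second, no $d$ linearly independent contrasts $\gamma$ of core and dial variables all satisfy $|\gamma\cdot\xi|\le\lambda_0$. These contrasts are integer vectors of polynomial size, so Cramer's rule gives such a $\Lambda_4$ of polynomial size.
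4. Call $\Lambda_5\sum_js_j(\phi_j\cdot z-Z)$ the *fence term*. The rest of $f_t$ does not involve $\Lambda_5$. Take a bound on its absolute value for $\|z\|\le(d+1)\Lambda_4$, and let $\Lambda_5$ exceed twice this bound by at least one.

All these numbers are polynomial in $n$ and can be computed without knowing $\sigma$.

Finally we draw the perturbations at random. The determinant of a free list of $d$ contrasts is a nonzero polynomial of degree at most $d$ in the perturbations. There are at most $(nk^2)^d$ such lists. By the Schwartz–Zippel lemma [12], all the determinants are nonzero with probability at least $3/4$. We check this and redraw if necessary.

### 3.2 Computing the labels

**Lemma 3.2.** *(i) The map $z\mapsto y(z;\theta^*)$ can be evaluated in polynomial time without knowing $\sigma$. (ii) At $z=\mu\phi_1$, the probe with position $\mu$ beats every other labeling by at least one under $\theta^*$.*

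*Proof.* Let $t=t^*$. First suppose that $z\in B$, and that $y$ has $s=0$ but is not a probe. We claim that some probe beats $y$ by at least one. There are three cases in Eq. 8.

- If $X(y)>0$, the zero labeling does so, by the choice of $\Lambda_3$.
- If $X(y)=0$ and block $j$ is nonzero, then $u\ne u^j$. The probe with the same dial does so, by the choice of $\Lambda_1$.
- If $X(y)=0$ and $e=0$, then $u\ne0$. Eq. 6 gives $f_t(y;z)\le A-\Lambda_0=-1$, so the zero labeling does so.

At $z=\mu\phi_1$, the probe with position $\mu$ beats the other probes by at least one, by the choice of $\Lambda_2$. A labeling with $s\neq0$ has fence term at most $-\Lambda_5$ there, so it also loses by at least one. This proves (ii).

Now let $z$ be arbitrary and let $y$ be a maximizer. We show that either $y$ is a probe or $\|\xi\|\ge\Lambda_4$. The vector $\phi=\sum_js_j\phi_j$ has entries in $\{-1,0,1\}$. So if $\|z\|>(d+1)\Lambda_4$, then $\|\xi\|\ge\Lambda_4$.

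Suppose instead that $\|z\|\le(d+1)\Lambda_4$. Changing $s_j$ cannot improve $y$. By the choice of $\Lambda_5$, this gives $\phi_j\cdot z>Z-1$ when $s_j=1$, and $\phi_j\cdot z<Z+1$ when $s_j=0$. If $s=0$, then $z\in B$ by Eq. 7, and so $y$ is a probe. If $s\ne0$, then $\phi\cdot z>0$. Thus $\phi$ is a nonzero integer vector, and $\|\xi\|^2=\|z+\Lambda_4\phi\|^2\ge\Lambda_4^2$.

Next fix a labeling of the fence for which $\|\xi\|\ge\Lambda_4$. Call a state $\alpha$ of a core or dial variable $i$ *admissible* if
$$w_{i,\alpha}\cdot\xi\ge\max_\beta w_{i,\beta}\cdot\xi-\lambda_0.$$
A maximizer uses only admissible states. If $d$ different variables each had two admissible states, they would supply $d$ independent contrasts with $|\gamma\cdot\xi|\le\lambda_0$, contrary to the choice of $\Lambda_4$. So there are at most $k^{d-1}$ admissible labelings.

The potential $v$ vanishes on all of them. If $k=2$, choose $l\le d$ with $|\xi_l|=\|\xi\|_\infty$. The inputs $w_{a_l}\cdot\xi$ and $w_{b_l}\cdot\xi$ both have the sign of $\xi_l$. Their absolute values are at least $(R-dN)\|\xi\|_\infty>\lambda_0$. Hence $a_l=b_l$.

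If $k\ge3$, Eq. 7 gives an index $l$ and a state $\alpha\ne1$ with
$$(w_{a_l,\alpha}-w_{a_l,1})\cdot\xi\ \ge\ (R/d-dN)\|\xi\|_\infty>\lambda_0.$$
So state $1$ is not admissible for this $a_l$. The same holds for some $b_l$, and both products in $v$ vanish.

The program lists all probes. For each of the at most $k^{d+1}$ fence labelings with $\|\xi\|\ge\Lambda_4$, it also lists the admissible labelings. The list contains every maximizer of $f_{t^*}$, and $f_{t^*}=f_0$ on the list. The program returns the lexicographically first maximizer of $f_0$ in the list. $\square$

### 3.3 Reading the answer from the learned model

Let $\theta$ be any parameter vector, with regret function $\rho$. Put $\Delta=Q_\theta-Q_{\theta^0}$, where $\theta^0$ is the parameter with $t=0$. The reduction knows $\theta^0$, so it can compute $\Delta$ from $\theta$. We assume no bound on the size of $\theta$.

**Lemma 3.3.** *For $0<\eta<1/2$ there is a number $\epsilon'$, inverse-polynomial in $n$ and $1/\eta$, with the following property. If $\int_B\rho(z)\,dz\le\epsilon'$, then $|\Delta|\le\eta$ on all probes, and $\theta$ predicts the zero labeling at some point of $B$.*

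*Proof.* Let $F(z)$ and $\hat F(z)$ be the maximum scores under $\theta^*$ and $\theta$. Every score, and hence $F$, is Lipschitz in $z$ with constant $\Gamma=\lceil\sum_i\max_\alpha\|w_{i,\alpha}\|\rceil$. Let $\hat w$ be the sum of the input vectors of the labeling $y(z;\theta)$. Scoring this labeling at $z-\zeta$ under $\theta$, and at $z+\zeta$ under $\theta^*$, gives for every $\zeta$
$$\hat F(z)-\hat F(z-\zeta)\ \le\ \hat w\cdot\zeta\ \le\ F(z+\zeta)-F(z)+\rho(z).\tag{9}$$

Take probes $y$ and $y'$ with positions $\mu$ and $\mu'$. Put
$$J=\lceil2\Gamma Z/\eta\rceil,\qquad\zeta=(\mu'-\mu)\phi_1/J,\qquad z^j=\mu\phi_1+\omega+j\zeta.$$
Here $\omega$ is uniform in the ball of radius $1/(4\Gamma)$, whose volume we call $V$. The points $z^0,\dots,z^J$ lie in $B$, so $\sum_{j=0}^J\rho(z^j)$ has expectation at most $(J+1)\epsilon'/V$. Set $\epsilon'=\eta V/(2J+2)$, and fix an $\omega$ for which the sum is at most $\eta/2$.

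By Lemma 3.2(ii), $y$ wins by at least $1/2$ at $z^0$, and $y'$ wins by at least $1/2$ at $z^J$. The regret at these points is less than $1/2$, so $\theta$ predicts $y$ and $y'$ there. Since $v$ vanishes on probes, $\hat F-F$ equals $\Delta(y)$ at $z^0$ and $\Delta(y')$ at $z^J$. Summing Eq. 9 over $z^1,\dots,z^J$ gives
$$\hat F(z^J)-\hat F(z^0)\ \le\ F(z^{J+1})-F(z^1)+\frac\eta2\ \le\ F(z^J)-F(z^0)+2\Gamma\|\zeta\|+\frac\eta2.$$
As $2\Gamma\|\zeta\|\le\eta/2$, we obtain $\Delta(y')-\Delta(y)\le\eta$ for every ordered pair of probes. Both claims follow, because the zero labeling is a probe and $\Delta(0)=0$. $\square$

For a binary core labeling $u$, let $D(u)$ be the value of $\Delta$ when the core is $u$ and the dial and fence are zero. This is a multilinear polynomial of degree at most $r$. Let $\tau$ be the coefficient of $a_1\cdots a_r$ in $D$.

**Lemma 3.4.** *If $|\Delta|\le\eta$ on all probes, then $|D(u)-\tau v(u)|\le Cn^r\eta$ for every binary $u$.*

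*Proof.* Fix the core at $u^j$, and set the fence and all blocks other than $e_j$ to zero. Then $\Delta$ has degree at most $r$ in the $r+1$ bits of $e_j$, so its alternating sum over these bits vanishes. Every term with $e_j\ne0$ is a value at a probe. Therefore $|D(u^j)|\le2^{r+1}\eta$ for all $j$.

Identify a monomial with its set $T$ of variables, and write $D_T$ for its coefficient. Suppose that $|T|\le r$ and that $T$ is not a monomial of $v$. Since $v$ is homogeneous of degree $r$, the indicator vectors of all subsets of $T$ are among the $u^j$. Inclusion–exclusion gives $|D_T|\le C\eta$.

Now let $T$ and $T'$ be monomials of $v$. For $k=2$, take two that differ only by exchanging one $a_l$ for $b_l$. For $k\ge3$, take the only two. They have opposite signs in $v$, and their union contains no other monomial of $v$. So the indicator vector of $T\cup T'$ is among the $u^j$, and evaluating $D$ there gives $|D_T+D_{T'}|\le C\eta$.

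Every monomial of $v$ is reached from $a_1\cdots a_r$ in at most $r$ such steps. Thus every coefficient of $D-\tau v$ is at most $C\eta$ in absolute value, and there are at most $Cn^r$ coefficients. $\square$

*Proof of Theorem 3.1.* Choose an inverse-polynomial $\eta$ that makes the error in Lemma 3.4 at most $1/2$, and suppose that $\int_B\rho\le\epsilon'$. Let $z\in B$ be a point at which $\theta$ predicts the zero labeling. Let $y$ have a witness $u$ as its core and be zero elsewhere. By Eqs. 6 and 8,
$$0\ \ge\ f(y;z,\theta)=f_0(y;z)+D(u)\ \ge\ (\Lambda_0-A)+\sigma\tau-\tfrac12=\sigma\tau+\tfrac12.$$
Hence $\sigma=-\operatorname{sign}\tau$.

We now put the instance in the form required by the theorem. Divide $W$ by $2\Gamma$, so that all contrasts have norm at most one. Before this division, every free list of length $d$ had a nonzero integer determinant and entries of polynomial size. Every shorter free list extends to one of length $d$, because $n>d$. The rescaled $W$ is therefore $\kappa$-generic for a computable $\kappa$ with $1/\kappa$ polynomial in $n$.

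Next divide $z$ by an integer $L$, and divide all parameters by $2\Gamma L$. This divides every score by $2\Gamma L$ and leaves the predictions unchanged. For a polynomially large $L$ that does not depend on $\sigma$, the box $B/L$ lies in the unit ball and the true width is at most $\kappa^3/n$.

Let $p\ge p_0$ on the unit ball. Regret at most $\epsilon$ in the rescaled instance implies $\int_B\rho\le2\Gamma L^{d+1}\epsilon/p_0$ in the original one. Error probability at most $\epsilon$ implies $\int_B\rho\le\operatorname{poly}(n)\,\epsilon/p_0$, because $\rho$ is polynomially bounded on $B$ and vanishes where the prediction is correct. In either case an inverse-polynomial $\epsilon$ is enough. Running the learner on the program of Lemma 3.2 thus finds $\sigma$ with probability at least $2/3$. A majority vote over repeated runs makes the failure probability exponentially small.

Finally, given any formula, we assign its variables one at a time. At each step we let $\psi_+$ and $\psi_-$ be the two restrictions of the current formula, run the procedure with its polynomial time limit, and keep the restriction that it selects. If it selects none, we keep either. When both restrictions are satisfiable, any choice preserves satisfiability. When exactly one is, the procedure selects it with high probability. We accept only if the final assignment satisfies the formula. This places SAT in RP. $\square$

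## 4 Discussion

Pseudo-max needs enough input dimensions to leave $r$ labels undecided while all the others are fixed. It takes $r(k-1)$ dimensions to control the inputs of those $r$ labels, and $r+1$ to move away from the origin while keeping each of them tied between two states. With fewer dimensions, a potential can vanish on every labeling that the data ever show, and choosing its coefficient can be as hard as satisfiability. More examples do not help in that case, because the learner can already produce as many as it likes.

The lower bound has three limits. It concerns the worst case over generic $W$ and over models, and Proposition 2.3 shows that parameters can still be identified below the threshold on particular graphs. It requires the output to have the form (1). Some restriction on the output is unavoidable, since the labeling program is itself a perfect predictor. It also asks for inverse-polynomial accuracy, and we do not know whether a constant error probability is already hard to achieve.

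Two extensions remain open. We have taken $W$ as known, following the analysis in [13], whereas multi-label classifiers usually learn it along with $\theta$. We have also assumed that the model is correct. Local estimators can be sensitive to misspecification [9], and the informative examples in Theorem 2.2 lie in thin regions. It would be useful to know whether a constant number of dimensions still suffices when the labels are noisy.

## Footnotes

[^1]: We treat inputs as exact. If they are rounded, each constraint in Eq. 2 should be relaxed by the resulting error in the score difference. This adds at most twice that error to $\eta$ in the proof of Theorem 2.2.

[^2]: Polynomially many bits of each input suffice. The label changes only across hyperplanes whose integer coefficients have polynomial size, and a Gaussian or Cauchy input is exponentially close to one of these with exponentially small probability.
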